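\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\scrF}{\mathscr{F}}
\newcommand{\scrG}{\mathscr{G}}
\newcommand{\mfS}{\mathfrak{S}}
\newcommand{\BMO}{\mathrm{BMO}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}

\title{Market Equilibrium Models with Trading Costs Are Well Posed\\ for Two Levels of Risk Aversion, but Not for Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

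\begin{document}
\maketitle

\begin{abstract}
We determine when the continuous-time mean--variance economy with quadratic trading costs, endogenous volatility and no aggregate risk is well posed in the class of bounded prices. If the agents have at most two distinct risk aversions, every economy with bounded data has exactly one Radner equilibrium. No smallness condition is needed, and for two agents the same holds for all power costs of order $q\in(1,2]$. If there are three or more distinct risk aversions then, for every horizon and every cost level, some economy with bounded data has several equilibria and another has none. The dividend in both examples takes only three values. The second example is built so that any equilibrium would solve a version of Tsirelson's equation in the Brownian filtration. Approximate equilibria exist in all cases, so vanishing training residuals do not certify that a multi-agent model has an equilibrium.
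\end{abstract}

\section{Introduction}
How liquidity affects volatility is an equilibrium question: the price has to clear the market at every date and also match a terminal dividend. The standard continuous-time model for this question has mean--variance agents who pay a cost on their trading rates. When volatility is exogenous and costs are quadratic, the model is linear and has a unique equilibrium for any number of agents~\cite{BFHM}. A multi-agent equilibrium is also known for proportional costs when the inventory penalty does not involve volatility~\cite{CDW}.

Endogenous volatility leads instead to a fully coupled forward-backward stochastic differential equation (FBSDE) with a quadratic generator. Herdegen, Muhle-Karbe and Possama\"i~\cite{HMP} solve it for two agents with quadratic costs and sufficiently close risk aversions, and prove uniqueness near the frictionless price. Muhle-Karbe, Shi and Yang~\cite{MSY} allow any number of agents and any risk aversions, but require data that are linear in the Brownian motion. Well-posedness for non-quadratic costs is posed as an open problem in~\cite{GMS}, already for two agents. Kratsios, Shi, Sun and Zhang~\cite{KSSZ} propose a generative learning algorithm for markets with many agents, where this theory gives no guidance. They assess its output through the agents' objectives and the errors in market clearing and in the terminal price. This raises the question of whether, beyond two agents, there is an equilibrium to be learned.

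\paragraph{Contributions}
We answer this question for pure risk-sharing economies, in which the asset is in zero net supply and the endowments sum to zero. For quadratic costs, existence for all bounded data and uniqueness for all bounded data are each equivalent to the agents having \emph{at most two distinct risk aversions} (Theorem~\ref{thm:main}). The positive half holds globally, and for two agents it covers the empirically relevant $3/2$-power costs (Theorem~\ref{thm:two}).

The main result is the negative half (Theorem~\ref{thm:three}). With three agents, one stock, one Brownian motion and a constant quadratic cost, an equilibrium can fail to exist. Hence the global existence theorem of~\cite{MSY} does not extend from linear to general data, and no existence theorem for bounded prices covers the framework of~\cite{KSSZ}. The failure does not show up in the usual residuals, since approximate equilibria always exist (Proposition~\ref{prop:approx}).

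The final contradiction in our example is Tsirelson's~\cite{Tsi}, in the discrete form studied by Yor~\cite{Yor}. Tsirelson's drift has been used before to obtain FBSDEs without strong solutions~\cite{AM}, and a different mechanism rules out Nash equilibria in a frictionless portfolio game in~\cite{FdR}. In our setting the nonlinearity is dictated by the agents' preferences, and only the dividend and the endowments can be chosen. The work lies in making the market itself generate the recursion. For this we use the familiar fact that decoupling fields of degenerate FBSDEs can steepen in finite time~\cite{Ant,MWZZ}. The positive result combines a change of measure with monotonicity and pasting arguments in the spirit of~\cite{PW,Del,MWZZ}.

\paragraph{Organization of The Paper}
Section~\ref{s:model} describes the market, and Section~\ref{s:results} states the results. Section~\ref{s:design} constructs the counterexamples. The proofs are in the appendices.

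\paragraph{Notation}
The filtration $(\scrF_t)_{t\in[0,T]}$ is the augmented filtration of a $d$-dimensional Brownian motion $B$, with $d\ge1$, and $\EE_t=\EE[\,\cdot\mid\scrF_t]$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_\infty$ for the essential supremum of a random variable or process. The space $\mathbb H^2$ consists of the progressive processes with $\EE\int_0^T|\sigma_t|^2dt<\infty$, and $\|\sigma\|_{\BMO}^2=\sup_\rho\|\EE_\rho\int_\rho^T|\sigma_t|^2dt\|_\infty$, where $\rho$ ranges over stopping times.

\section{Market Equilibrium Models}\label{s:model}
\subsection{Risk Sharing Economy}
There are $N\ge2$ agents, with risk aversions $\gamma_1,\dots,\gamma_N>0$. They trade a safe asset with zero interest and a risky asset in zero net supply, which pays the dividend $\mfS$ at time $T$. Agent $n$ receives the endowment stream $\xi_{n,t}\cdot dB_t$. Put $H=\{x\in\RR^N:\sum_nx_n=0\}$.

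\begin{definition}
An \emph{economy} consists of initial positions $\varphi_0\in H$, a bounded $\scrF_T$-measurable dividend $\mfS$, and progressive $\RR^d$-valued processes $\xi_1,\dots,\xi_N$ such that $\sum_n\xi_n=0$ and each $\int_0^T|\xi_{n,t}|^2dt$ is bounded.
\end{definition}

A \emph{price} is a bounded process with $dS_t=\mu_tdt+\sigma_t\cdot dB_t$ and $\EE\int_0^T(|\mu_t|+|\sigma_t|^2)dt<\infty$. Boundedness is the usual requirement for bounded dividends; see \cite[Remark 4.4 and Corollary 4.5]{HMP}. It is automatic if $S_T=\mfS$ and $S$ has an equivalent martingale measure.

\subsection{Individual Optimization Problems}
The trading cost is $G(x)=\lambda|x|^q/q$, with $\lambda>0$ and $q\in(1,2]$. \emph{We assume throughout that $q=2$ or $N=2$.} Taking the price as given, agent $n$ maximizes
\[
J_n(\dot\varphi_n)=\EE\int_0^T\Big(\varphi_{n,t}\mu_t-\frac{\gamma_n}2|\varphi_{n,t}\sigma_t+\xi_{n,t}|^2-G(\dot\varphi_{n,t})\Big)dt
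\]
over progressive trading rates with $\EE\int_0^T(|\dot\varphi_n|^q+|\varphi_n\mu|+|\varphi_n\sigma|^2)dt<\infty$. By strict concavity there is at most one maximizer.

\subsection{Equilibrium}
\begin{definition}
A price $S$ with $S_T=\mfS$ is a \emph{Radner equilibrium} if every agent has an optimal trading rate and these rates sum to zero.
\end{definition}

Let $\Pi$ be the orthogonal projection of $\RR^N$ onto $H$, and let $\bar\gamma=(\sum_n1/\gamma_n)^{-1}$. Define
\[
\Gamma x=\Pi(\gamma_nx_n)_n,\qquad e=\tfrac1N\Pi(\gamma_n)_n,\qquad c=-\Pi(\bar\gamma/\gamma_n)_n,\qquad \eta_n=\gamma_n\xi_n-\tfrac1N\textstyle\sum_l\gamma_l\xi_l .
\]
The operator $\Gamma$ is symmetric on $H$, satisfies $\Gamma\ge\gamma_{\min}:=\min_n\gamma_n$, and $\Gamma c=e$. Let $\eta$ be the $N\times d$ matrix with rows $\eta_n$. Since $\sum_n\xi_n=0$, we have $\gamma_n\xi_n=\eta_n+\eta^\top c$. Conversely, this formula turns any $\eta$ with columns in $H$ into endowments that sum to zero. We may therefore specify an economy by $(\varphi_0,\mfS,\eta)$. Let $I=(G')^{-1}$ act componentwise.

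\begin{proposition}\label{prop:char}
A price $S$ with positions $\varphi$ is an equilibrium if and only if $\varphi$ is bounded and $H$-valued, and
\begin{align}
\dot\varphi_t&=I(Y_t),& Y_t&=-\EE_t\int_t^T\big(|\sigma_u|^2\Gamma\varphi_u+\eta_u\sigma_u\big)du,\label{eq:FB}\\
dS_t&=\big((e\cdot\varphi_t)|\sigma_t|^2+c\cdot\eta_t\sigma_t\big)dt+\sigma_t\cdot dB_t,& S_T&=\mfS.\label{eq:S}
\end{align}
In that case $\|\varphi\|_\infty$, $\|Y\|_\infty$ and $\|\sigma\|_{\BMO}$ are bounded by a constant that depends only on $T,\lambda,q,\gamma$ and on bounds for $|\varphi_0|$, $|\mfS|$ and $\int_0^T|\eta|^2dt$.
\end{proposition}

We always use the continuous version of $Y$. When $q=2$, a linear time change reduces the model to $\lambda=1$, so that $\dot\varphi=Y$. We make this normalization in all arguments that concern only quadratic costs.

\section{Well-Posedness of Equilibrium Models}\label{s:results}
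The parameters $T$, $\lambda$, $d$, $N$ and $\gamma_1,\dots,\gamma_N$ are fixed and arbitrary.

\begin{theorem}[Main Dichotomy]\label{thm:main}
For quadratic costs, the following are equivalent.
\begin{enumerate}
\item[(i)] The risk aversions take at most two distinct values.
\item[(ii)] Every economy has at least one Radner equilibrium.
\item[(iii)] Every economy has at most one Radner equilibrium.
\end{enumerate}
\end{theorem}

This follows at once from the next two theorems.

\begin{theorem}[Two Levels of Risk Aversion]\label{thm:two}
Suppose that $q=2$ and the risk aversions take at most two values, or that $N=2$ and $q\in(1,2]$. Then every economy has exactly one Radner equilibrium.
\end{theorem}

\begin{theorem}[Three Levels of Risk Aversion]\label{thm:three}
Suppose that $q=2$ and the risk aversions take at least three values. Then there exist
\begin{enumerate}
\item[(a)] an economy with at least three Radner equilibria, and
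\item[(b)] an economy with no Radner equilibrium.
\end{enumerate}
In both, $\varphi_0=0$, the dividend takes values in $\{-1,0,1\}$, and the data depend only on the first coordinate $B^1$.
\end{theorem}

Since $d$ is arbitrary, additional Brownian motions that serve as sunspots do not restore existence. The hypothesis holds for the ten risk aversions $1,1.1,\dots,1.9$ used in~\cite{KSSZ}.

\begin{proposition}[Approximate Equilibria]\label{prop:approx}
Let $q=2$. For every economy and every $\varepsilon>0$ there are a price $S$ and admissible trading rates that clear the market exactly, such that
\[
\EE|S_T-\mfS|^2\le\varepsilon\qquad\text{and}\qquad J_n(\dot\varphi_n)\ge\sup J_n-\varepsilon\quad\text{for all }n.
\]
\end{proposition}

In the economy of Theorem~\ref{thm:three}(b), a loss that adds up the terminal error, the clearing error and the optimality gaps therefore has infimum zero and no minimizer.

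\section{Design of the Counterexamples}\label{s:design}
Let $q=2$ and $\lambda=1$, and let the risk aversions take at least three values. A nonzero quadratic polynomial has at most two roots, so the vectors $(1)_n$, $(\gamma_n)_n$ and $(1/\gamma_n)_n$ are linearly independent. Hence so are $e$ and $c$, and we can fix $v_1\in H$ with
\begin{equation}\label{eq:v1}
c\cdot v_1=0,\qquad e\cdot v_1=1.
\end{equation}
Endowment risk in the direction $v_1$ does not enter the price equation~\eqref{eq:S} directly, but the trades it induces change the coefficient $e\cdot\varphi$ in that equation. No such direction exists for two levels of risk aversion.

We assemble economies from \emph{modules}. A module is started at a time $t$ on an event in $\scrF_t$. On that event it prescribes $\mfS$, and $\eta$ after time $t$, in terms of the increments of $B^1$ after $t$. For $w\in H$, ``$\eta=w$'' means that the first column of $\eta$ is $w$ and the other columns vanish. We always have $\eta^\top c=0$. When a module ends, the dividend is known and $\eta=0$. From then on $S=\mfS$ and $Y=0$, by Lemma~\ref{lem:price}.

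\subsection{Announcements}
An \emph{announcement} of strength $\kappa>0$ lasts for a time $2h$. Let $W_u=h^{-1/2}(B^1_{t+hu}-B^1_t)$ for $u\in[0,2]$, and let $E_0$ be the event that $W_1$ exceeds its $2/3$-quantile. Set
\[
\mfS=\one_{E_0}\sign(W_2-W_1).
\]
The first half of the announcement reveals whether the asset is risky, and the second half reveals its payoff. For $u<1$ write $\pi_u=\PP(E_0\mid W_u)$ and $d\pi_u=\nu_udW_u$, so that $\nu>0$. Put
\[
\eta_{t+hu}=\frac{\kappa}{m_0\sqrt h}\one_{\{u<1,\ \pi_u\ge1/2\}}\,v_1,\qquad m_0=\EE\int_0^1\nu_u\one_{\{\pi_u\ge1/2\}}du .
\]
Then $\int|\eta|^2\le\kappa^2|v_1|^2/m_0^2$ for every $h$.

\begin{lemma}\label{lem:ann}
There are smooth functions $Q$ and $p$, independent of $\kappa$ and $h$, with the following properties. If \eqref{eq:FB}--\eqref{eq:S} hold during an announcement started at time $t$, and $|\varphi|\le R$ there, then $|S_t-S^\circ(\varphi_t)|+|Y_t-Y^\circ(\varphi_t)|\le C(R,\kappa)h$, where
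\[
S^\circ(x)=-aQ(a),\qquad Y^\circ(x)=-Q(a)\Gamma x+\kappa p(a)v_1,\qquad a=e\cdot x .
\]
Moreover, $S^\circ$ is bounded and Lipschitz, $p$ is odd and is positive on $(0,\infty)$, and for some $b\in[2/3,5/3]$,
\begin{gather}
|Q(a)-\tfrac13|\le C\min(a^4,1),\qquad |Q'(a)|\le C\tanh^2a,\label{eq:Q}\\
-1\le p'(a)\le\sech^4a,\qquad p(a)=a-ba^3+O(a^5).\label{eq:p}
\end{gather}
\end{lemma}

The term $\kappa p(e\cdot x)v_1$ makes trade in the direction $v_1$ self-reinforcing. When it is strong enough, we obtain Theorem~\ref{thm:three}(a). Just below that threshold, it amplifies small positions.

\subsection{Amplifiers and Sensors}
Let $g_\delta$ be the inverse of $a\mapsto\delta a+a^3$, and let $g=g_1$. Then $g_\delta(z)=\delta^{1/2}g(\delta^{-3/2}z)$, and $g_\delta$ is $1/3$-H\"older uniformly in $\delta$. Set
\[
A_t=\mathrm{Id}+\tfrac t3\Gamma,\qquad m(t)=t\,e\cdot A_t^{-1}v_1,\qquad \ell_\tau=\frac{A_\tau^{-1}e}{b},\qquad w_\tau=\frac{A_\tau^{-1}v_1}{m(\tau)}.
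\]
A $(\tau,\delta)$-\emph{amplifier} is a period of length $\tau$ with $\eta=0$, followed by an announcement of strength $\kappa=(1-b\delta)/m(\tau)$.

\begin{lemma}\label{lem:amp}
For every sufficiently small $\tau>0$ there is a constant $C$ with the following property. For each $\delta\in(0,1/2]$, the length $2h\le\tau$ of the announcement can be chosen so that every equilibrium satisfies, at the start $t$ of a $(\tau,\delta)$-amplifier and on $\{|\varphi_t|\le1\}$,
\[
\big|S_t+\tfrac13g_\delta(\ell_\tau\cdot\varphi_t)\big|+\big|Y_t-g_\delta(\ell_\tau\cdot\varphi_t)w_\tau\big|\le C\big(\delta+|\varphi_t|^{2/3}\big).
\]
\end{lemma}

The slope of $g_\delta$ at zero is $1/\delta$, whereas $\int|\eta|^2$ stays bounded as $\delta\downarrow0$. By placing a lottery in front of an amplifier we can also steer the direction of its response. Let $\psi$ be the standard normal density and $\bar\Phi(\varrho)=\int_\varrho^\infty\psi$.

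\begin{lemma}\label{lem:sensor}
There are $\ell_1,\ell_2,v_2\in H$ with
\begin{equation}\label{eq:dual}
\ell_1\cdot v_1>0,\qquad\ell_2\cdot v_1>0,\qquad \ell_1\cdot v_2=0,\qquad \ell_2\cdot v_2>0,
\end{equation}
and constants $K,C,\delta_0>0$, such that the following holds. For all $i\in\{1,2\}$, $\vartheta\in\{-1,0,1\}$, $\varrho\ge0$ and $\delta\in(0,\delta_0]$ there is a module, called a \emph{sensor}, that lasts at most $T/2$, has $\int|\eta|^2\le K$ and pays a dividend in $\{-1,0,1\}$. At its start $t$, every equilibrium satisfies, on $\{|\varphi_t|\le1/2\}$,
\begin{equation}\label{eq:sensor}
\Big|Y_t-g_\delta(\ell_i\cdot\varphi_t)\big(\vartheta\psi(\varrho)v_1-\bar\Phi(\varrho)v_2\big)\Big|\le C\big(\delta+|\varphi_t|^{2/3}\big).
\end{equation}
There is also a \emph{constant sensor} with the same properties, for which the left side of~\eqref{eq:sensor} is replaced by $|Y_t-\psi(0)v_1|$.
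\end{lemma}

\subsection{An Economy Without Equilibrium}\label{ss:economy}
For $j\ge j_0$, where $j_0$ is a large multiple of $4$, let
\[
t_j=2^{-5j},\qquad r_j=2^{-9j},\qquad u_j=r_j/t_j=2^{-4j},\qquad t_j^+=t_j+r_j^2,\qquad L_j=j^{1/6}.
\]
Near time $t_j$, positions will be measured in units of $r_j$ and trading rates in units of $u_j$. We call $(t_j,t_j^+)$ \emph{window $j$}. Larger indices correspond to earlier times. The absolute value of the increment of $B^1$ over window $j$ gives a uniform random variable $U_j$. The sign of the increment over window $4k+3$ is denoted by $\epsilon_k$. All these variables are independent.

For parameters $\beta,\omega\in(0,1]$, define two \emph{registers} and two rescaled readings by
\[
X^1=\frac{\ell_1\cdot\varphi}{\ell_1\cdot v_1},\qquad X^2=\beta\frac{\ell_2\cdot\varphi}{\ell_2\cdot v_1}-\beta X^1,\qquad x_j=\frac{X^1_{t_j}}{r_j},\qquad z_j=\frac{X^2_{t_j}+\beta X^1_{t_j}}{r_j}.
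\]
By~\eqref{eq:dual}, a trade in the direction $v_i$ increases $X^i$ and leaves the other register unchanged. Let
\[
\alpha=2^{-18}\,\frac{1-2^{-5}}{1-2^{-15}},\qquad f(z)=\alpha^{-2}\big(g(8z)-2g(z)\big)=2\alpha^{-2}\big(g_{1/4}(z)-g_1(z)\big).
\]
The function $f$ is odd, bounded, Lipschitz and positive on $(0,\infty)$, and $f'(0)=6\alpha^{-2}$. We want window $j$ to exert the following \emph{forces} on the two registers.
\[
\begin{array}{c|l|l|l}
j&F^1_j&F^2_j&\text{purpose}\\\hline
4k+3&-L_j\,g(x_j)&\Lambda_j&\text{erase }X^1\\
4k+2&-L_j\,\big(g(x_j)+\epsilon_kf(z_j)-\omega\big)&\Lambda_j&\text{write }X^1\text{ from }X^2\\
4k+1&0&-L_j\,g(z_j)&\text{erase }X^2\\
4k&0&-L_j\,\big(g(z_j)+g(x_j)\big)&\text{write }X^2\text{ from }X^1
\end{array}
\]
The term $\Lambda_j$ is a small leak, described below. Apart from it, each entry is a combination of $g(x_j)$, $g(z_j)$, $g(8z_j)$ and $1$. Each of the first three has the form $\delta^{-1/2}g_\delta(\ell_i\cdot\varphi_{t_j})$, where $\delta$ is a constant multiple of $r_j^{2/3}$.

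We assign one sensor to each term. For a nonconstant term of $F_j^1$, we take $\varrho=j^{1/3}$ and let $\vartheta$ be the sign of its coefficient. For the constant term we take the constant sensor with $\delta=r_j^{2/3}$. For a term of $F^2_j$ in the last two rows, we take $\vartheta=\varrho=0$. Each sensor receives the probability for which its main term in Lemma~\ref{lem:sensor}, multiplied by that probability, contributes $u_j$ times the required term to the relevant register. These probabilities are deterministic, and their sum $P_j$ satisfies
\begin{equation}\label{eq:Pj}
P_j\le C\,L_ju_jr_j^{-1/3}/\psi(j^{1/3})\le Cj^{1/6}2^{-j}\exp(j^{2/3}/2).
\end{equation}
The leak is the contribution of the $v_2$-components of the sensors used for $F_j^1$. Since $\bar\Phi(\varrho)\le\psi(\varrho)/\varrho$,
\begin{equation}\label{eq:leak}
-\Lambda_j\text{ is a combination of }g(x_j),\ g(z_j),\ g(8z_j)\text{ with coefficients in }[0,Cj^{-1/6}].
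\end{equation}

Take $j_0$ so large that $t_{j_0}^+\le T/2$, all the $\delta$'s are at most $\delta_0$, and $\sum_{j\ge j_0}P_j\le1/2$. Say that window $j$ \emph{fires} if $U_j\le P_j$. Almost surely only finitely many windows fire. Let $\zeta=t_j^+$ for the earliest one, and let $\zeta=\infty$ if none fires. The economy is defined as follows.
\begin{itemize}
\item We set $\varphi_0=0$, and $\eta=0$ before $\zeta$.
\item At $\zeta=t_j^+$ one of the sensors of window $j$ is started. It is selected by $U_j$, with the probabilities above.
\item On $\{\zeta=\infty\}$ the dividend is zero.
\end{itemize}
At most one sensor runs on each path, so $\int_0^T|\eta|^2dt\le K$ and $\mfS\in\{-1,0,1\}$.

\begin{proposition}\label{prop:rec}
The parameters $\omega,\beta,j_0$ can be chosen so that every equilibrium of this economy satisfies, for all large $k$ and almost surely on $\{\zeta>t_{4k+2}\}$,
\[
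x_{4k+2}\ne0\qquad\text{and}\qquad\sign x_{4k+2}=\epsilon_k\sign x_{4k+6}.
\]
\end{proposition}

The sign of a position is thus inherited from arbitrarily early times, and is multiplied by a fresh coin in every cycle. No process adapted to a Brownian filtration can do this.

\section{Conclusion}
For quadratic costs and no aggregate risk, the equilibrium problem is well posed for all bounded data exactly when there are at most two levels of risk aversion. With three levels, a convergence guarantee for a numerical method needs assumptions on the dividend and the endowments that go beyond integrability.

The results have limits. They concern bounded prices in the Brownian filtration. In the economy without equilibrium, the endowments have bounded quadratic variation, but their volatilities are not uniformly bounded. Theorem~\ref{thm:two} does not cover nonzero supply or aggregate endowment risk, which~\cite{HMP} allows under a smallness condition. We also do not decide existence for the particular linear economy with ten agents and $3/2$-power costs computed in~\cite{KSSZ}.

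\appendix
\section{Adjoint BSDEs and A Priori Bounds}
We use three standard facts.
\begin{itemize}
\item[(F1)] If $\|\theta\|_{\BMO}\le C$, then the stochastic exponential of $\int\theta\cdot dB$ is a uniformly integrable martingale. The BMO norms under $\PP$ and under the measure it defines are equivalent, with constants depending only on $C$ \cite{Kaz}.
\item[(F2)] For integers $n\ge1$, $\EE_t(\int_t^T|\theta|^2du)^n\le n!\,\|\theta\|_{\BMO}^{2n}$ \cite{Kaz}.
\item[(F3)] Consider a scalar BSDE with bounded terminal value whose generator $F(t,z)$ is continuous in $z$ and satisfies $|F(t,z)|\le k_t+C|z|^2$, with $\int_0^Tk_tdt$ bounded. It has a bounded solution with control in $\mathbb H^2$ \cite{Kob,Mor}.
\end{itemize}
The next two lemmas also apply on subintervals, and on events known at the left endpoint.

\begin{lemma}\label{lem:price}
Let $a$ be progressive with $|a|\le R$, and let $|\mfS|\le D$ and $\int_0^T|\eta|^2dt\le K$. Then
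\[
dS=(a|\sigma|^2+c\cdot\eta\sigma)dt+\sigma\cdot dB,\qquad S_T=\mfS,
\]
has a unique solution with $S$ bounded and $\sigma\in\mathbb H^2$. It satisfies $|S|\le D$ and $\|\sigma\|_{\BMO}\le C$, where $C=C(R,D,K)$. If $(S',\sigma')$ is the solution for data $(a',\mfS',\eta)$ with the same bounds, then
\begin{equation}\label{eq:lip}
\|S-S'\|_\infty+\|\sigma-\sigma'\|_{\BMO}\le C\big(\|\mfS-\mfS'\|_\infty+\|a-a'\|_\infty\big).
\end{equation}
Moreover, $S-S'-\int(a-a')|\sigma|^2dt$ is a martingale under some $\QQ\sim\PP$.
\end{lemma}
\begin{proof}
Existence follows from (F3). For any bounded solution, It\^o's formula for $\cosh(MS)$ with $M$ large bounds $\|\sigma\|_{\BMO}$ in terms of $R$, $K$ and $\|S\|_\infty$. By (F1), $S$ is then a martingale under an equivalent measure. Thus $|S|\le D$, and the BMO bound is uniform. For two solutions,
\[
d(S-S')=(a-a')|\sigma|^2dt+(\sigma-\sigma')\cdot\big(dB+(a'(\sigma+\sigma')+\eta^\top c)dt\big).
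\]
By (F1), the last bracket is a Brownian increment under some $\QQ\sim\PP$, and $\EE_t^\QQ\int_t^T|\sigma|^2du\le C$. Conditional expectations under $\QQ$ give the bound on $S-S'$, and hence uniqueness. It\^o's formula for $(S-S')^2$ under $\QQ$, followed by (F1), gives the bound on $\sigma-\sigma'$.
\end{proof}

\begin{lemma}\label{lem:pos}
Let $\sigma\in\mathbb H^2$ and $\int_0^T|\eta|^2dt\le K$. Suppose that $\varphi$ is $H$-valued, $\EE\int_0^T|\varphi|^2|\sigma|^2dt<\infty$, and \eqref{eq:FB} holds. Then
\begin{equation}\label{eq:onesided}
\varphi_t\cdot Y_t\le\frac1{4\gamma_{\min}}\EE_t\int_t^T|\eta_u|^2du,
\end{equation}
and $\varphi$ is bounded in terms of $|\varphi_0|$, $K$ and the model parameters.
\end{lemma}
\begin{proof}
The process $Y$ is of class (D). Since $q=2$ or $H$ is a line, $I(Y)$ is a nonnegative multiple of $Y$. The map $\chi_\varepsilon(x)=x/\sqrt{1+\varepsilon|x|^2}$ is bounded and has a positive semidefinite derivative. Also,
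\begin{equation}\label{eq:young}
|\sigma|^2x\cdot\Gamma x+x\cdot\eta\sigma\ge-|\eta|^2/(4\gamma_{\min})\qquad(x\in H).
\end{equation}
Therefore $\chi_\varepsilon(\varphi)\cdot Y+\int|\eta|^2dt/(4\gamma_{\min})$ is a local submartingale of class (D). Using $Y_T=0$ and letting $\varepsilon\downarrow0$ gives~\eqref{eq:onesided}.

If $q=2$, this bounds $\frac d{dt}|\varphi|^2$ from above. If $N=2$, it bounds $|Y|$ whenever $|\varphi|\ge1$ and $|\varphi|$ is increasing. In both cases $\varphi$ is bounded.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:char}]
Put $b_n=\mu-\gamma_n\sigma\cdot(\varphi_n\sigma+\xi_n)$. In an equilibrium, bounded perturbations of $\dot\varphi_n$ are admissible. Differentiating $J_n$ along them and using Fubini's theorem gives
\[
G'(\dot\varphi_{n,t})=Y_{n,t}:=\EE_t\int_t^Tb_{n,u}du .
\]
Since $q=2$ or $N=2$, market clearing is equivalent to $\sum_nY_n=0$, and hence to $\sum_nb_n=0$. This says that $\mu=(e\cdot\varphi)|\sigma|^2+c\cdot\eta\sigma$, and then $(b_n)_n=-(|\sigma|^2\Gamma\varphi+\eta\sigma)$. Lemma~\ref{lem:pos} bounds $\varphi$, Lemma~\ref{lem:price} bounds $\|\sigma\|_{\BMO}$, and \eqref{eq:FB} bounds $Y$.

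Conversely, for a bounded solution, $\int_0^T|b_n|dt$ has all moments by (F2). For any admissible $\dot\varphi_n'$, concavity and Fubini's theorem give
\[
J_n(\dot\varphi_n')-J_n(\dot\varphi_n)\le\EE\int_0^T\big((\varphi_n'-\varphi_n)b_n-(\dot\varphi_n'-\dot\varphi_n)Y_n\big)dt=0.\qedhere
\]
\end{proof}

\section{Existence of Exact and Approximate Equilibria}
\begin{proof}[Proof of Theorem~\ref{thm:two}]
\emph{Step 1 - Scalar Reduction.}
If all risk aversions agree, then $e=c=0$. Otherwise, the vectors in $H$ that are constant on each of the two groups of agents form a line. This line contains $e$ and $c$, and $e\cdot c=c\cdot\Gamma c>0$. So $e$ is a positive multiple of $c$. Under either hypothesis of the theorem, it follows that $e\cdot I(y)=\Theta(c\cdot y)$ on $H$ for a nondecreasing, locally Lipschitz function $\Theta$.

Let $V_t=\EE_t\mfS$. Since $\Gamma c=e$, equations \eqref{eq:FB}--\eqref{eq:S} give $c\cdot Y=S-V$. Thus $a=e\cdot\varphi$ satisfies
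\begin{equation}\label{eq:scalar}
\dot a=\Theta(S-V),\qquad dS=(a|\sigma|^2+c\cdot\eta\sigma)dt+\sigma\cdot dB,\qquad S_T=\mfS.
\end{equation}
Let $D=\|\mfS\|_\infty$ and $M=\max_{[-2D,2D]}|\Theta|$. Let $\mathcal B_t$ be the set of $\scrF_t$-measurable variables bounded by $|e\cdot\varphi_0|+Mt$. By Lemma~\ref{lem:price}, a bounded solution on $[t,T]$ with $a_t\in\mathcal B_t$ has $|S|\le D$, and so $a_u\in\mathcal B_u$ for $u\ge t$. The constants in that lemma are therefore uniform below.

\emph{Step 2 - Uniform Lipschitz Bound.}
Take two such solutions. Under the measure $\QQ$ of Lemma~\ref{lem:price}, the bounded process $(a-a')(S-S')$ has drift
\[
(\dot a-\dot a')(S-S')+(a-a')^2|\sigma|^2\ge0 .
\]
It vanishes at $T$, so it is nonpositive. As $\Theta$ is nondecreasing, $|a-a'|$ is nonincreasing. Now \eqref{eq:lip} gives
\begin{equation}\label{eq:field}
\|S-S'\|_\infty\le C_1\|a_t-a_t'\|_\infty\quad\text{on }[t,T],
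\end{equation}
with $C_1$ independent of $t$. In particular, there is at most one equilibrium.

\emph{Step 3 - Pasting.}
Suppose that \eqref{eq:scalar} is solvable on $[t,T]$ for each $a_t\in\mathcal B_t$, and write $S_t=\mathcal S_t(a_t)$. This is true for $t=T$. Fix $a_{t-\Delta}\in\mathcal B_{t-\Delta}$. Given a continuous adapted process $S$ on $[t-\Delta,t]$ with $|S|\le D$, define $a$ by $\dot a=\Theta(S-V)$. Then solve the price equation with this $a$ and terminal value $\mathcal S_t(a_t)$. By \eqref{eq:lip} and \eqref{eq:field}, this defines a self-map with Lipschitz constant $C\Delta$ in $\|\cdot\|_\infty$, where $C$ does not depend on $t$. It is a contraction for small $\Delta$, and finitely many steps solve \eqref{eq:scalar} on $[0,T]$ with $a_0=e\cdot\varphi_0$.

\emph{Step 4 - Positions.}
With this $\sigma$, minimize $\sum_n\EE\int_0^T(G(\dot\varphi_n)+\frac{\gamma_n}2|\varphi_n\sigma+\xi_n|^2)dt$ over progressive $H$-valued rates in $L^q$. The functional is proper, convex, coercive and lower semicontinuous, so it has a minimizer. Its first-order condition is~\eqref{eq:FB}, because $G'$ maps $H$ into $H$. By Lemma~\ref{lem:pos}, $\varphi$ is bounded.

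Both $(a,U)=(a,S-V)$ and $(a',U')=(e\cdot\varphi,c\cdot Y)$ solve
\[
\dot a=\Theta(U),\qquad U_t=-\EE_t\int_t^T(a|\sigma|^2+c\cdot\eta\sigma)du,\qquad a_0=e\cdot\varphi_0 .
\]
The product $(a-a')(U-U')$ vanishes at $0$ and at $T$. Its drift is the sum of the nonnegative terms $(\Theta(U)-\Theta(U'))(U-U')$ and $(a-a')^2|\sigma|^2$, so both vanish. Hence $\dot a=\dot a'$ and $a=e\cdot\varphi$. Proposition~\ref{prop:char} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:approx}]
Let $\int_0^T|\eta|^2dt\le K$, and take a grid $s_i=i\Delta$ of $[0,T]$. For each step choose a finite $\sigma$-field that depends only on the Brownian increments in that step. Let $\scrG_i$ be generated by those of the steps before $s_i$. If the grid and then the $\sigma$-fields are fine enough, there are data $(\mfS',\eta')$ arbitrarily close to $(\mfS,\eta)$ in $L^2\times\mathbb H^2$ with the following properties: $\mfS'$ is $\scrG_{T/\Delta}$-measurable, $\eta'$ is constant and $\scrG_i$-measurable on step $i$, $|\mfS'|\le\|\mfS\|_\infty$, and $\int|\eta'|^2\le K+1$. The last bound is obtained by stopping.

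Consider the finite-dimensional space of $H$-valued step processes $x$ whose value $x_i$ on step $i$ is $\scrG_i$-measurable. Given $x$, let $(S,\sigma)$ solve the price equation with data $(e\cdot x,\mfS',\eta')$. Let $\hat x$ be the unique minimizer in this space of
\[
\EE\Big[\sum_i\frac{|\hat x_i-\hat x_{i-1}|^2}{2\Delta}+\int_0^T\Big(\tfrac12|\sigma|^2\hat x\cdot\Gamma\hat x+\hat x\cdot\eta'\sigma\Big)dt\Big],\qquad \hat x_{-1}=\varphi_0.
\]
It depends continuously on $x$ by~\eqref{eq:lip}, and it satisfies
\[
y_i:=\frac{\hat x_i-\hat x_{i-1}}\Delta=-\EE\Big[\int_{s_i}^T(|\sigma|^2\Gamma\hat x+\eta'\sigma)dt\Bigm|\scrG_i\Big].
\]
Since $\hat x_i\cdot y_{i+1}\le\hat x_{i+1}\cdot y_{i+1}$, backward induction and \eqref{eq:young} give $\hat x_i\cdot y_i\le(K+1)/(4\gamma_{\min})$. As $|\hat x_i|^2\le|\hat x_{i-1}|^2+2\Delta\,\hat x_i\cdot y_i$, the process $\hat x$ is bounded independently of $x$ and of the discretization. Brouwer's theorem gives a fixed point $x=\hat x$, and there $\|\sigma\|_{\BMO}\le C$ uniformly.

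Set $\dot\varphi=y_i$ on step $i$, and $Y_t=-\EE_t\int_t^T(|\sigma|^2\Gamma x+\eta'\sigma)du$. On each atom of $\scrG_i$, the integrand after $s_i$ depends only on later increments, by uniqueness in Lemma~\ref{lem:price}. Thus $Y_{s_i}=y_i$, and $|\varphi-x|\le C\Delta$. By (F2), the martingale part of $Y$ and the variation of its drift are bounded in $L^2$. Hence $\EE\int_0^T|Y-\dot\varphi|^2dt\le C\Delta$. The gradient
\[
D_{n,t}=\EE_t\int_t^T\big(\mu-\gamma_n\sigma\cdot(\varphi_n\sigma+\xi_n)\big)du-\dot\varphi_{n,t}
\]
therefore satisfies $\EE\int_0^TD_n^2dt\le C(\Delta+\EE\int_0^T|\eta-\eta'|^2dt)$. Finally, strong concavity gives $\sup J_n-J_n(\dot\varphi_n)\le\frac12\EE\int_0^TD_n^2dt$.
\end{proof}

\section{Analysis of the Modules}
\begin{proof}[Proof of Lemma~\ref{lem:ann}]
First freeze the positions at $x$, and put $a=e\cdot x$. In the time scale of $W$, the price equation is solved by $-\frac1{2a}\log\EE_u\exp(-2a\mfS)$, read as $\EE_u\mfS$ when $a=0$. Its initial value is $S^\circ(x)=-aQ(a)$, where
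\[
Q(a)=\frac{\log(1+\frac23\sinh^2a)}{2a^2}.
\]
Since $\EE\mfS=0$, its volatility $\sigma^\circ$ satisfies $\EE\int_0^2|\sigma^\circ|^2du=Q(a)$. For $u<1$ the frozen price is $-\frac1{2a}\log(1+2\pi_u\sinh^2a)$. Therefore
\[
\sigma_u^\circ=-\nu_u\,p_{\pi_u}(a),\qquad p_\pi(a)=\frac{s_\pi(a)^2}a,\qquad s_\pi(a)=\frac{\sinh a}{(1+2\pi\sinh^2a)^{1/2}}.
\]
The frozen value of $Y$ in \eqref{eq:FB} is thus $Y^\circ(x)$, with
\[
p(a)=m_0^{-1}\,\EE\int_0^1\nu_u\one_{\{\pi_u\ge1/2\}}p_{\pi_u}(a)\,du .
\]
This is an average of the functions $p_\pi$ over $\pi\in[1/2,1]$. For such $\pi$,
\[
0<s_\pi'=\frac{\cosh a}{(1+2\pi\sinh^2a)^{3/2}}\le\sech^2a,\qquad -1\le p_\pi'=2s_\pi'\frac{s_\pi}a-\Big(\frac{s_\pi}a\Big)^2\le(s_\pi')^2,
\]
and $p_\pi(a)=a-(2\pi-\frac13)a^3+O(a^5)$ uniformly in $\pi$. This proves~\eqref{eq:p}.

The quartic terms cancel in the expansion $\log(1+\frac23\sinh^2a)=\frac23a^2+O(a^6)$. Also $Q$, $Q'$, $aQ$ and $(aQ)'$ are bounded. This proves~\eqref{eq:Q} and the claim about $S^\circ$.

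For the actual solution, $Y$ is bounded by a constant $C(R,\kappa)$. So $|\varphi-\varphi_t|\le Ch$ during the announcement. By \eqref{eq:lip}, the price and its volatility differ from their frozen versions by at most $Ch$, in $\|\cdot\|_\infty$ and $\|\cdot\|_{\BMO}$ respectively. Inserting this in \eqref{eq:FB} and using the Cauchy--Schwarz inequality gives the estimate for $Y_t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}(a)]
Let $\varphi_0=0$ and $\eta=0$ on $[0,\tau]$. At time $\tau$ start an announcement of strength $2/\tau$. Put $R=2|v_1|+1$.

Let $x\in H$ with $|x|\le R$. On $[\tau,\tau+2h]$, consider continuous $H$-valued processes $\varphi$ with $|\varphi-x|\le1$ that are adapted to the increments of $B$ after $\tau$. Define $(S,\sigma)$ by \eqref{eq:S}, and $Y$ by the second equation in \eqref{eq:FB}. By Lemma~\ref{lem:price}, the map $\varphi\mapsto x+\int_\tau^\cdot Ydu$ is a contraction of this set when $h$ is small. Its fixed point solves the system from time $\tau$, with a deterministic value $Y_\tau=\mathcal Y(x)$ that is continuous in $x$. If $x=\tau\mathcal Y(x)$, we obtain an equilibrium by taking $\varphi_t=tx/\tau$ and keeping $S$ and $Y$ constant on $[0,\tau]$.

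By Lemma~\ref{lem:ann}, $\tau\mathcal Y(x)$ is uniformly close to $2p(e\cdot x)v_1$ if first $\tau$ and then $h$ are small. We have $|p|\le1$, $p'(0)=1$, and $p>0$ on $(0,\infty)$. So for small $a_->0$, we have $2p\ge\frac32a_-$ on $[a_-,|e|R]$. Hence $\tau\mathcal Y$ maps each of the disjoint, nonempty, compact convex sets $\{x\in H:|x|\le R,\ \pm e\cdot x\ge a_-\}$ into itself. Brouwer's theorem gives two equilibria.

A third is $\varphi=0$, $S_t=\EE_t\mfS$. Indeed, $\eta\sigma=0$ for this price, because $\sigma$ vanishes until the second half of the announcement. The three prices differ, since a price determines the optimal positions.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:amp}]
Shift time so that the amplifier starts at $0$, from a position $x$ with $|x|\le1$. Constants $C_0$ do not depend on $\tau$, $\delta$ or $h$. Since $m(0)=0$ and $m'(0)=1$, for small $\tau$ the function $m$ is increasing on $[0,\tau]$ and $\kappa\le2/\tau$. By \eqref{eq:onesided}, $\frac d{dt}|\varphi|^2\le C_0\tau^{-2}$. So $|\varphi|\le R:=C_0\tau^{-1/2}$ throughout the module.

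\emph{Step 1 - No Shock Forms.}
Choose a smooth $\chi:H\to H$ that is the identity on the ball of radius $R$, with $|\chi|\le2R$ and $|D\chi|\le C_0$. For $y\in H$ and $a=e\cdot y$, set
\[
\tilde Y(y)=-\tfrac13\Gamma y-\big(Q(a)-\tfrac13\big)\Gamma\chi(y)+\kappa p(a)v_1,\qquad \Psi_t(y)=y-t\tilde Y(y).
\]
Then $\tilde Y=Y^\circ$ on that ball. For $t\in[0,\tau]$, \eqref{eq:Q} gives
\[
D\Psi_t(y)=A_t-t\kappa p'(a)\,v_1e^\top+E,\qquad |E|\le C_0\tau^{1/2}\tanh^2a .
\]
By \eqref{eq:p},
\[
1-\kappa m(t)p'(a)\ge1-(1-b\delta)\sech^4a\ge\max(b\delta,\tanh^2a).
\]
The Sherman--Morrison formula shows that $A_t-t\kappa p'(a)v_1e^\top$ has an inverse of norm at most $C_0/\max(b\delta,\tanh^2a)$. For $\tau$ small, independently of $\delta$, a Neumann series absorbs $E$ and gives $|D\Psi_t(y)^{-1}|\le C_0/\delta$. By Hadamard's global inverse function theorem, $\Psi_t$ is a diffeomorphism of $H$.

\emph{Step 2 - Every Equilibrium Follows the Characteristics.}
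Define $U(t,\cdot)=(U^S,U^Y)(t,\cdot)=(S^\circ,\tilde Y)\circ\Psi_{\tau-t}^{-1}$. This function is $C^1$ and has a bounded space derivative. It is constant along the lines $t\mapsto\Psi_{\tau-t}(y)$, so $\partial_tU+DU\,U^Y=0$. The differences $\Delta^S=S-U^S(t,\varphi)$ and $\Delta^Y=Y-U^Y(t,\varphi)$ are bounded, and on $[0,\tau]$,
\begin{align*}
d\Delta^S&=\big((e\cdot\varphi)|\sigma|^2-DU^S\Delta^Y\big)dt+\sigma\cdot dB,\\
d\Delta^Y&=\big(|\sigma|^2\Gamma\varphi-DU^Y\Delta^Y\big)dt+d(\text{martingale}).
\end{align*}
Let $\Delta^*(t)$ be the essential supremum of $|\Delta^S|+|\Delta^Y|$ over $[t,\tau]$. Constants $C'$ may depend on $\tau$ and $\delta$, but not on $h$. Lemma~\ref{lem:ann} gives $\Delta^*(\tau)\le C'h$. We have $|\Delta^S|\le2$, and It\^o's formula for $\cosh(M\Delta^S)-1$ with $M=4|e|R$ yields
\[
\EE_t\int_t^\tau|\sigma|^2du\le C'\Big(h+\int_t^\tau\Delta^*(u)du\Big).
\]
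Taking conditional expectations in the two equations then gives $\Delta^*(t)\le C'(h+\int_t^\tau\Delta^*(u)du)$. By Gronwall's lemma, $\Delta^*(0)\le C'h$. Choose $h$ so that this is at most $\delta$.

\emph{Step 3 - The Cubic Response.}
Let $y=\Psi_\tau^{-1}(x)$ and $a=e\cdot y$. Then
\begin{equation}\label{eq:char}
A_\tau^{-1}x=y-\tau\kappa p(a)A_\tau^{-1}v_1+\tau\big(Q(a)-\tfrac13\big)A_\tau^{-1}\Gamma\chi(y).
\end{equation}
Taking the inner product with $e$ gives
\[
\big|b\,\ell_\tau\cdot x-\big(a-(1-b\delta)p(a)\big)\big|\le C_0\tau^{1/2}\min(a^4,1).
\]
For $a\ge0$ we have $0\le p(a)\le\tanh a$. Also $|a-\tanh a|\ge\min(|a|^3,|a|)/C_0$ for all $a$. For small $\tau$ it follows that $|a|\le C|x|^{1/3}$, where $C$ may now depend on $\tau$ but not on $\delta$. The expansion in~\eqref{eq:p} then gives
\[
|\ell_\tau\cdot x-(\delta a+a^3)|\le C(\delta+|a|)|a|^3 .
\]
Since $|(\delta a+a^3)-(\delta a'+a'^3)|\ge\frac34a^2|a-a'|$ for every $a'$, we conclude that $|a-g_\delta(\ell_\tau\cdot x)|\le C(\delta+|x|^{2/3})$. Finally, $U^S(0,x)=-a/3+O(|x|)$. By~\eqref{eq:char}, $U^Y(0,x)=(y-x)/\tau=aw_\tau+O(\delta+|x|)$. Together with Step 2, this proves the lemma.
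\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sensor}]
\emph{Step 1 - The Directions.}
Fix distinct $\tau_1,\tau_2<T/8$ for which Lemma~\ref{lem:amp} holds. Write $\ell_i=\ell_{\tau_i}$ and $w_i=w_{\tau_i}$. Then $\ell_i\cdot v_1=m(\tau_i)/(b\tau_i)>0$. If $\ell_1$ and $\ell_2$ were parallel, $e$ would be an eigenvector of $\Gamma$, and $c=\Gamma^{-1}e$ would be parallel to $e$. So they are independent.

Let $\ell_1^*,\ell_2^*$ be the dual basis of their span. We have $\ell_i\cdot c=c\cdot\Gamma A_{\tau_i}^{-1}c/b>0$. The projection of $c$ onto the span is therefore nonzero, and its squared norm is $\sum_i(\ell_i\cdot c)(\ell_i^*\cdot c)$. After relabeling, $\ell_2^*\cdot c>0$. Let $v_2$ be the positive multiple of $\ell_2^*$ with $c\cdot v_2=1/3$. Then \eqref{eq:dual} holds. From $A_\tau^{-1}=\mathrm{Id}-\frac\tau3\Gamma A_\tau^{-1}$ and \eqref{eq:v1} we get $c\cdot w_i=-1/3$. Hence $c\cdot(w_i+v_2)=0$.

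\emph{Step 2 - A Lottery.}
Let $h=\delta^3$ and $Z=h^{-1/2}(B^1_{t+h}-B^1_t)$. On $(t,t+h)$ set $\eta=h^{-1/2}w$, where $c\cdot w=0$. Then $\int_t^{t+h}\sigma\cdot dB=S_{t+h}-S_t-\int_t^{t+h}(e\cdot\varphi)|\sigma|^2du$. By It\^o's isometry, (F2) and~\eqref{eq:FB},
\begin{equation}\label{eq:lottery}
Y_t=\EE_tY_{t+h}-w\,\EE_t[ZS_{t+h}]+O(|\varphi_t|+h).
\end{equation}
By Lemmas~\ref{lem:price} and~\ref{lem:pos}, the implied constant and $\|Y\|_\infty$ are controlled by a bound on $\int|\eta|^2$ over the module.

For the constant sensor, take $w=-v_1$ and $\mfS=\one_{\{Z>0\}}$. For the other sensors, start a $(\tau_i,\delta)$-amplifier at time $t+h$ if $Z>\varrho$, and end the module with $\mfS=0$ otherwise. Take
\[
w=3\vartheta v_1-3\,\frac{\bar\Phi(\varrho)}{\psi(\varrho)}\,(w_i+v_2).
\]
This vector is orthogonal to $c$ and is bounded uniformly in $\varrho\ge0$. So $\int|\eta|^2$ has a uniform bound $K$. For small $\delta_0$, the module lasts at most $T/2$ and $|\varphi_{t+h}|\le1$. Now use Lemma~\ref{lem:amp}, the H\"older continuity of $g_\delta$, and $\EE[Z\one_{\{Z>\varrho\}}]=\psi(\varrho)$ in \eqref{eq:lottery}. The result is
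\[
Y_t=g_\delta(\ell_i\cdot\varphi_t)\big(\bar\Phi(\varrho)w_i+\tfrac13\psi(\varrho)w\big)+O(\delta+|\varphi_t|^{2/3}),
\]
which is~\eqref{eq:sensor}.
\end{proof}

\section{Proof of Nonexistence}
\begin{proof}[Proof of Proposition~\ref{prop:rec}]
Consider an equilibrium of the economy in Section~\ref{ss:economy}. By Proposition~\ref{prop:char}, $|Y|\le C$, $|\varphi_t|\le Ct$ and $\|\sigma\|_{\BMO}\le C$. All constants and all $o(\cdot)$ terms, taken as $j\to\infty$, are deterministic. They may depend on $\beta$ and $\omega$, but not on $j_0$ or on the equilibrium. We choose $\omega$, then $\beta$, then $j_0$. Each one-sided statement below has a mirror image, obtained by reversing signs, which has the same proof.

\emph{Step 1 - Equation of Motion.}
Let $\TT$ be $(0,t_{j_0}^+]$ with the windows removed. Let $t\in\TT$, and let $\rho$ be a $\TT$-valued stopping time with $t\le\rho\le t_j^+$. We claim that, on $\{\zeta>t\}$,
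\begin{equation}\label{eq:motion}
\dot X^i_t=\EE_t\Big[\dot X^i_\rho\one_{\{\zeta>\rho\}}+\sum_{l:\ t\le t_l<\rho}u_lF_l^i\,\one_{\{\zeta>t_l\}}\Big]+o(u_j).
\end{equation}
Indeed, $\eta=0$ before $\zeta$, so \eqref{eq:FB} gives $Y_t=\EE_tY_{\rho\wedge\zeta}+O(t_j)$, and $t_j=o(u_j)$. The event $\{t_l<\rho,\ \zeta>t_l\}$ belongs to $\scrF_{t_l}$, and $\rho\ge t_l^+$ on it. There, by Lemma~\ref{lem:sensor} and the choice of the probabilities,
\[
\EE_{t_l}\big[\dot X^i_{t_l^+}\one_{\{\zeta=t_l^+\}}\big]=u_lF^i_l+O\big(P_l\,t_l^{2/3}\big).
\]
The error includes the change of $\varphi$ during the window, by the H\"older continuity of $g_\delta$. By~\eqref{eq:Pj} it is $o(u_l)$, because $1+10/3>4$. Summing over $l\ge j$ proves~\eqref{eq:motion}.

\emph{Step 2 - Comparison with Straight Lines.}
Call $j$ a \emph{pin} of $X^1$ if $j\equiv2,3\pmod4$, and a pin of $X^2$ otherwise. Fix a register $X=X^i$, and write $F=F^i$. For a pin $j$, let $j'\in\{j+1,j+3\}$ be the pin of the same register that precedes it in time. We carry out Steps 2 and 3 first for $i=1$ and then for $i=2$. In the second case we may therefore use the bound \eqref{eq:confine} for $X^1$.

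Fix $M\ge0$ and $t\in\TT\cap[t_{j'}^+,t_j)$. Let $m$ be $\scrF_t$-measurable, and let $E\in\scrF_t$ be contained in $\{\zeta>t,\ X_t\ge-Mr_j,\ m\ge-Mu_j\}$. Suppose that on $E\cap\{\zeta>t_j\}$,
\begin{equation}\label{eq:hyp}
X_{t_j}\ge X_t+m(t_j-t)\quad\Longrightarrow\quad\dot X_{t_j}\le m.
\end{equation}
We claim that, for $j$ large depending on $M$,
\begin{equation}\label{eq:comp}
\dot X_t\le m+o(u_j)\quad\text{on }E.
\end{equation}
As $|\dot X|\le C$, we may assume $m\le C$. Let $\rho$ be the first time in $\TT\cap[t,t_j]$ at which $\dot X\le m+r_j$, and let $\rho=t_j$ if there is none.

If there is none, then $X_{t_j}\ge X_t+m(t_j-t)$. This is clear when $(t,t_j)$ contains no window. Otherwise, the gain of at least $r_jt_j/2$ outside the windows exceeds the loss of at most $Cr_j^2$ inside them. So \eqref{eq:hyp} excludes this case on $E\cap\{\zeta>t_j\}$. It follows that $\dot X_\rho\le m+r_j$ on $E\cap\{\zeta>\rho\}$.

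Up to time $\rho$ we have $X\ge-(2M+1)r_j$. At most two windows occur in the sum in \eqref{eq:motion}, and neither is a pin of $X$. Their forces vanish if $i=1$, and are at most $o(1)$ by \eqref{eq:leak} if $i=2$. Therefore $\dot X_t\le(m+r_j)\PP(\zeta>\rho\mid\scrF_t)+o(u_j)$. The probability is $1-o(1)$ and $m\ge-Mu_j$, which gives~\eqref{eq:comp}.

\emph{Step 3 - Confinement.}
There is $R_i>0$ such that, at every pin of $X^i$ and on $\{\zeta>t_j\}$,
\begin{equation}\label{eq:restore}
X^i_{t_j}\ge R_ir_j\quad\Longrightarrow\quad F^i_j\le-L_j.
\end{equation}
Take $R_1=g^{-1}(\|f\|_\infty+2)$. Once $|x_j|\le M_1$ is known, take $R_2=M_1+g^{-1}(g(M_1)+1)$. We show by induction over the pins, backward in time, that on $\{\zeta>t_j\}$,
\begin{equation}\label{eq:inward}
X_{t_j}\ge R_ir_j\quad\Longrightarrow\quad\dot X_{t_j}\le0.
\end{equation}
On $\{\zeta=\infty\}$ we have $Y=0$ from time $t_{j_0}^+$ on. At the last pin of $X$, equation \eqref{eq:motion} with $\rho=t_{j_0}^+$ therefore gives $\dot X_{t_j}=u_j(F_j+o(1))$. So \eqref{eq:inward} holds there when $j_0$ is large. The same equation shows that $\dot X^1=o(u_{j_0})$ on $\TT\cap[t_{j_0+2}^+,t_{j_0}^+]$, before $\zeta$.

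Suppose that \eqref{eq:inward} holds at the pin $j$. Apply Step 2 with $m=(R_ir_j-X_t)^+/(t_j-t)$. For $t\in\TT\cap[t_{j'}^+,t_j)$ we obtain
\begin{equation}\label{eq:slope}
\dot X_t\le\frac{(R_ir_j-X_t)^+}{t_j-t}+o(u_j)\quad\text{on }\{\zeta>t,\ X_t\ge-Mr_j\}.
\end{equation}
Use this at $t=t_{j'}^+$, and apply \eqref{eq:motion} across window $j'$. For $M\ge1$ this gives
\begin{equation}\label{eq:jump}
\dot X_{t_{j'}}\le u_{j'}\big(F_{j'}+C_M\big)\quad\text{on }\{\zeta>t_{j'},\ X_{t_{j'}}\ge-Mr_{j'}\}.
\end{equation}
The constant $C_M$ does not depend on the number of induction steps. Take $M=1$, and $j_0$ so large that $L_{j_0}\ge C_1$. Then \eqref{eq:restore} gives \eqref{eq:inward} at $j'$, which completes the induction.

Now let $j$ be a pin. By \eqref{eq:slope}, applied to $j$ and all earlier pins, $\dot X\le o(u_j)$ at almost every time in $\TT$ before $t_j\wedge\zeta$ at which $X\ge R_ir_j$. The windows up to $t_j^+$ have total length $o(r_j)$, and $X_0=0$. Hence $X\le(R_i+o(1))r_j$ up to $t_j^+\wedge\zeta$. Combining this with its mirror image and with the bound after the last pin, we get
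\begin{equation}\label{eq:confine}
|X_t^i|\le M_ir_j\quad\text{for all }j\ge j_0\text{ and }t\le t_j^+\wedge\zeta,\qquad M_i=2^{18}(R_i+1).
\end{equation}
The constants $M_1$ and $M_2$ do not depend on $\beta$ or $\omega$. By \eqref{eq:jump} and its mirror image, at all sufficiently large pins,
\begin{equation}\label{eq:force}
|\dot X_{t_j}-u_jF_j|\le Cu_j\quad\text{on }\{\zeta>t_j\}.
\end{equation}

\emph{Step 4 - Pinning.}
Fix $\theta>0$ and $c_0>0$. Let $j$ be a pin, and let $X^*$ be an $\scrF_{t_{j'}^+}$-measurable target with $|X^*|\le Cr_j$ on $\{\zeta>t_{j'}^+\}$. Suppose that on $\{\zeta>t_j\}$,
\[
\pm(X_{t_j}-X^*)\ge\theta r_j\quad\Longrightarrow\quad\pm F_j\le-c_0L_j .
\]
Let $\bar X$ be the affine function with $\bar X_{t_{j'}^+}=X_{t_{j'}^+}$ and $\bar X_{t_j}=X^*$. We claim that, for large $j$,
\begin{equation}\label{eq:chord}
|X_t-\bar X_t|\le2\theta r_j\quad\text{for }t\in[t_{j'}^+,t_j]\text{ with }t<\zeta .
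\end{equation}
The slope $m$ of $\bar X$ satisfies $|m|\le Cu_j$. On $\{\zeta>t,\ X_t\ge\bar X_t+\theta r_j\}$, the premise of \eqref{eq:hyp} gives $X_{t_j}\ge X^*+\theta r_j$. Then \eqref{eq:force} gives $\dot X_{t_j}\le u_j(C-c_0L_j)\le m$. So Step 2 shows that $\dot X\le m+o(u_j)$ at almost every time in $\TT$ at which $X\ge\bar X+\theta r_j$. Integrating, and adding the contribution $o(r_j)$ of the windows, gives one half of \eqref{eq:chord}. The other half is its mirror image.

\emph{Step 5 - One Cycle.}
In this step $O(\beta)$ denotes a quantity bounded by $\beta$ times a constant that does not depend on $\beta$ or $\omega$. We take $k$ large, and each statement about time $t_j$ holds on $\{\zeta>t_j\}$. Recall that $z_j=X^2_{t_j}/r_j+O(\beta)$, that $f$ is Lipschitz, and that $g'$ is bounded below on bounded sets. We apply Step 4 four times, each time with $\theta$ a suitable constant multiple of $\beta$.

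At the pin $4k+3$ of $X^1$, take the target $0$. Evaluating \eqref{eq:chord} at $t_{4k+4}$ gives, by the definition of $\alpha$,
\begin{equation}\label{eq:c1}
x_{4k+4}=\alpha x_{4k+6}+O(\beta).
\end{equation}
At the pin $4k+4$ of $X^2$, the force is $-L_j(g(z_j)-g(-x_j))$. By \eqref{eq:c1} we may take the target $-\alpha x_{4k+6}r_{4k+4}$, which is known at time $t_{4k+5}^+$. Hence $z_{4k+4}=-\alpha x_{4k+6}+O(\beta)$.

At the pin $4k+1$ of $X^2$, take the target $0$. Evaluating \eqref{eq:chord} at $t_{4k+2}$ gives
\begin{equation}\label{eq:c2}
z_{4k+2}=\alpha z_{4k+4}+O(\beta)=-\alpha^2x_{4k+6}+O(\beta).
\end{equation}
At the pin $4k+2$ of $X^1$, \eqref{eq:c2} allows the target $r_{4k+2}\,g^{-1}(\omega+\epsilon_kf(\alpha^2x_{4k+6}))$, which is known at time $t_{4k+3}^+$.

Put $y_k=g(x_{4k+2})$, $\tilde f(y)=f(\alpha^2(y+y^3))$ and $\Omega_k=\{\zeta>t_{4k+2}\}$. We have shown that, for large $k$ and on $\Omega_k$,
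\begin{equation}\label{eq:rec}
|y_k-\omega-\epsilon_k\tilde f(y_{k+1})|\le C_*\beta,\qquad|y_{k+1}|\le g(M_1),
\end{equation}
where $C_*$ does not depend on $\beta$ or $\omega$.

\emph{Step 6 - The Sign Is Never Lost.}
The function $\tilde f$ is odd and positive on $(0,\infty)$, and $\tilde f'(0)=6$. Choose $\omega$ so small that $\tilde f\ge2\omega$ on $[\omega/2,g(M_1)]$. Then choose $\beta$ with $C_*\beta\le\omega/2$. On $\Omega_k$, \eqref{eq:rec} has two consequences.
\begin{itemize}
\item If $|y_{k+1}|\ge\omega/2$, then $|y_k|\ge\omega/2$ and $\sign y_k=\epsilon_k\sign y_{k+1}$.
\item If $\epsilon_k\tilde f(y_{k+1})\ge0$, then $y_k\ge\omega/2$.
\end{itemize}
The events $D_k=\Omega_k\cap\{|y_k|<\omega/2\}$ therefore satisfy $D_k\subset D_{k+1}\cap\{\epsilon_k\tilde f(y_{k+1})<0\}$. The sign $\epsilon_k$ is independent of $\scrF_{t_{4k+6}}$, so $\PP(D_k)\le\frac12\PP(D_{k+1})$ for all large $k$. Iterating gives $\PP(D_k)=0$. The first consequence now proves the proposition.
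\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}(b)]
Suppose that the economy of Proposition~\ref{prop:rec} has an equilibrium. Let $s_k=\one_{\{\zeta>t_{4k+2}\}}\sign x_{4k+2}$, which is $\scrF_{t_{4k+2}}$-measurable. For all large $k$ we have $\EE s_k^2\ge1/2$ and
\[
s_k=\chi_ks_{k+1},\qquad\chi_k=\epsilon_k\prod_{j=4k+3}^{4k+6}\one_{\{U_j>P_j\}}.
\]
The variable $\chi_k$ has mean zero and depends only on the increments of $B$ on $[t_{4k+6},t_{4k+2}]$. In particular $\EE s_k=0$.

Let $\scrG_l$ be generated by the increments of $B$ after $t_{4l+2}$. For $l>k$, the variables $\chi_k,\dots,\chi_{l-1}$ are $\scrG_l$-measurable, and $s_l$ is independent of $\scrG_l$. Hence
\[
\EE[s_k\mid\scrG_l]=\chi_k\cdots\chi_{l-1}\,\EE s_l=0 .
\]
The $\sigma$-fields $\scrG_l$ increase, and together they generate $\scrF_T$ up to null sets. Martingale convergence gives $s_k=0$, which contradicts $\EE s_k^2\ge1/2$.
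\end{proof}

\end{document}
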